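\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Remark}[Lemma]{Remark}
\newtheorem{lems}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\expit}{\operatorname{expit}}

\title{\bf Steiner-Type Limits of Phylogenetic Latent Space Posteriors for Networks with Large Homogeneous Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phylogenetic latent space models generate the node features of a network by Brownian motion along a Yule tree with unknown rates, and report the posterior of this tree as a hierarchy among the nodes. Their consistency theory fixes the nodes and lets the number of networks grow. We ask which hierarchy is reported when, instead, the communities become large. We fix the numbers of networks and of communities, and assume that each community contains a positive fraction of the $V$ nodes, all with features within $V^{-2/3}$ of its center. We prove that, as $V\to\infty$, the communities become clades and the tree above them concentrates on the solutions of an ultrametric version of the Euclidean Steiner problem for the centers. Every solution is fully resolved, and its topology is unique for almost every choice of centers. The posterior therefore becomes certain of a hierarchy even from a single network with independent Gaussian centers. Moreover, with four or more communities there is an open set of true hierarchies for which the selected one is wrong, with probability tending to one as first $V$ and then the number of networks grow. The results hold for both standard ways of conditioning the Yule prior on $V$.
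\end{abstract}

\section{Introduction}\label{sec1}

Latent space models explain the edges of a network through distances between unobserved node features (Hoff et al., 2002). The \textsc{phylnet} model of Pavone et al.\ (2025) lets these features diffuse along an ultrametric tree, to which it assigns a Yule prior with unknown birth rate. Clades with high posterior support are then read as nested modules of the network. This reading is backed by a consistency theorem in which the number $V$ of nodes is fixed and the number $M$ of networks diverges, in line with the theory for sequence data (Steel, 2013). In the applications of the model, however, $V$ exceeds $M$, and much of the interest lies in how a few large groups of nodes are arranged near the root.

It is thus natural to ask what the posterior says about this arrangement when the groups become large. The first simulation of Pavone et al.\ (2025) has five communities of stochastically equivalent nodes, and the desired output is described there as five compressed clades meeting at a multifurcating root. There is a good reason to expect the posterior to remain cautious in such a setting. Additional members of a community help to locate its center, but say nothing else about its relation to the other communities. With $M$ fixed, the centers are a bounded sample from the tree above them and cannot determine it.

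We show that the posterior becomes certain nonetheless. For a fixed number of large and nearly homogeneous communities, it concentrates as $V\to\infty$ on the minimizers of an explicit functional of their centers, which balances branch length against squared displacement. No minimizer has a multifurcation, and for almost all centers a single topology is selected. The mechanism is that many nearly identical nodes force the birth rate to be large relative to the diffusion rate. The same two rates govern the few branches between communities, where both waiting and moving become exponentially costly. Hence the top of the tree follows a Gibbs law whose temperature is sent to zero by the bottom of the tree. The resulting criterion is also inconsistent: with at least four communities, it selects a wrong topology on an open set of true trees when $M$ is subsequently sent to infinity.

The limit has a historical counterpart. Edwards and Cavalli-Sforza (1964) proposed the shortest tree connecting the observed populations, that is, the Steiner minimal tree (Gilbert and Pollak, 1968), as a heuristic substitute for likelihood inference under the Yule--Brownian model; see Edwards (1970) and Yang (2015). Our result exhibits a regime in which the posterior of this model does reduce to such a minimum-evolution criterion, modified by the ultrametric constraint. For discrete characters, a different link between likelihood and parsimony is due to Tuffley and Steel (1997), and the inconsistency of parsimony to Felsenstein (1978). The trade-off between not branching and moving is familiar from large deviations of branching Brownian motion (Derrida and Shi, 2017).

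Excessive support for clades has been studied mainly with a fixed set of taxa and a growing number of characters. In the star paradox, a resolution of a true star receives high support with non-vanishing probability (Lewis et al., 2005; Steel and Matsen, 2007), and under a wrong likelihood the support can tend to one (Yang and Zhu, 2018). For latent space models, Labarthe (2026) studies the effects of a wrong geometry or link. In our setting the likelihood is correct, and certainty arises from a bounded number of characters. Closer in spirit are the findings that priors on many branches can dominate the posterior tree length (Rannala et al., 2012), and that tree priors affect dating when species are sampled repeatedly (Ritchie et al., 2017). We are not aware of an earlier limit theorem for the topology in this regime.

Section~\ref{sec2} presents the model and the variational problem. Section~\ref{sec3} gives the limit of the posterior, Section~\ref{sec4} its consequences, and Section~\ref{sec5} discusses their scope. All proofs are in the Supplementary Material.

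\section{Phylogenetic Latent Space Models with Communities}\label{sec2}

\subsection{Model formulation}

A \emph{tree} $T$ consists of a rooted binary topology with labeled leaves at height $0$, and of positive heights for its splits, weakly increasing toward the root. It is \emph{resolved} if all its branches have positive length, so that multifurcations are represented by branches of length zero. We write $H(T)$ for the height of the root and $S(T)$ for the sum of the heights of the other splits. The total branch length is $L=S+2H$. By $dT$ we mean counting measure on topologies times Lebesgue measure on heights.

The data $\bY$ are $M$ undirected networks on $V$ nodes. Node $v$ has features $z_v^{(m)}\in\R^K$ in network $m$, which we stack into $z_v\in\R^d$, with $d=MK$. Under \textsc{phylnet}, the edges $y^{(m)}_{vu}$ are conditionally independent Bernoulli variables with means
\begin{equation}\label{lik}
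\theta^{(m)}_{vu}=\expit\big(a-\|z_v^{(m)}-z_u^{(m)}\|\big).
\end{equation}
The features $z=(z_1,\dots,z_V)$ are the leaf values of a $d$-dimensional Brownian motion with rate $\sigma^2$ on a tree $\Upsilon$ of height one. Its starting point does not affect \eqref{lik}, so we place it at the origin. The tree has a Yule prior with birth rate $b$. Independently, $a$ is Gaussian, $\sigma^2\sim\textsc{inv-gamma}(\alpha_\sigma,\beta_\sigma)$ and $b\sim\textsc{inv-gamma}(\alpha_b,\beta_b)$, with fixed hyperparameters. We set $\alpha=\alpha_b+\alpha_\sigma$ and $\gamma=2\beta_\sigma$.

A Yule prior with $V$ leaves has two standard readings, and we treat both. In the \emph{conditional version}, given $b$, the $V-2$ non-root heights are independent with density $be^{-bh}/(1-e^{-b})$ on $(0,1)$, and a uniformly chosen pair of lineages merges at each of them (Gernhard, 2008). In the \emph{joint version}, the pair $(b,\Upsilon)$ is conditioned on producing $V$ leaves. This reweights the law of $b$ by the probability $p_V(b)=(V-1)e^{-2b}(1-e^{-b})^{V-2}$. If $\pi(b)$ is the inverse-gamma density, then
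\begin{equation}\label{prior}
\pi(b,\Upsilon)\propto \pi(b)\,b^{V-2}e^{-b\{S(\Upsilon)+\omega\}}(1-e^{-b})^{-(V-2)(1-\omega/2)},
\end{equation}
with $\omega=0$ in the conditional version and $\omega=2$ in the joint one. We denote the prior by $\Pi$ and the posterior by $\Pi(\cdot\mid\bY)$.

\subsection{The community regime}

Fix $M,K\geq1$, $G\geq3$, $a_0\in\R$ and distinct \emph{centers} $\xi_1,\dots,\xi_G\in\R^d$. In the \emph{community regime}, $V\to\infty$, the nodes are partitioned into communities $C_1,\dots,C_G$ with $\liminf|C_g|/V>0$, and $\bY$ is drawn from \eqref{lik} with intercept $a_0$ and features $z^0$ such that
\begin{equation}\label{regime}
\|z_v^0-\xi_g\|\leq V^{-2/3}\qquad\text{for all } v\in C_g,\quad g=1,\dots,G.
\end{equation}
The partition is not known to the analyst. Taking $z_v^0=\xi_g$ gives a stochastic block model. The tolerance in \eqref{regime} also covers, with probability tending to one, features generated by \textsc{phylnet} itself, on a fixed $G$-leaf tree whose leaves are replaced by clades of height at most $V^{-2}$.

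\subsection{An ultrametric Steiner problem}

Consider a tree $T$ whose leaves are placed at points $x=(x_i)$ of $\R^d$. An \emph{embedding} places its splits in $\R^d$ as well. If branch $e$ has length $\tau_e$ and upward displacement $\Delta_e$, its velocity is $\Delta_e/\tau_e$, and the \emph{energy} of the embedding is $\sum_e\|\Delta_e\|^2/\tau_e$. Branches of length zero must have $\Delta_e=0$ and contribute nothing. Let $Q(T;x)$ be the least energy, which is the weighted squared-change parsimony score (Maddison, 1991). We define the \emph{action}
\begin{equation}\label{action}
\A(T;x)=S(T)+\omega H(T)+Q(T;x)+\gamma/H(T).
\end{equation}
A \emph{minimizer} is a $G$-leaf tree, of any height, attaining $\A^*=\inf_T\A(T;\xi)$. When $\omega=0$ we allow the root, and only the root, to have height $\infty$. Its two branches then have zero velocity and zero energy.

\begin{Proposition}\label{prop}
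Let $\omega\in\{0,2\}$, $\gamma>0$, and let the centers be distinct.
\begin{enumerate}
\item[(a)] Minimizers exist and all of them are resolved. They have $H=\infty$ if $\omega=0$. In the optimal embedding, the velocities $w,w'$ of the two lineages entering any non-root split satisfy $\langle w,w'\rangle=-1/2$.
\item[(b)] For Lebesgue-almost every $\xi\in(\R^d)^G$, all minimizers have the same topology $\mathcal T(\xi)$.
\end{enumerate}
\end{Proposition}

The action depends on the centers only through their distances. Hence (b) also holds for almost every configuration in $\R^K$ that is repeated across the $M$ networks.

\begin{Remark}
Let $\omega=2$. Optimizing over the height shows that the minimizers, rescaled to height one, are the trees minimizing
\[
L(\Upsilon)\,\{Q(\Upsilon;\xi)+2\beta_\sigma\}.
\]
Since $\inf_{\tau>0}(\tau+\|\Delta\|^2/\tau)=2\|\Delta\|$, minimizing $L+Q$ without the ultrametric constraint is exactly the Euclidean Steiner problem. At unit speeds, $\langle w,w'\rangle=-1/2$ is its $120^\circ$ rule.
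\end{Remark}

\section{Posterior Concentration for the Tree $\Upsilon$}\label{sec3}

The action enters the posterior through the change of variables
\[
\lambda=\{b/(2\sigma^2)\}^{1/2},\qquad H=(2\sigma^2b)^{1/2},\qquad T=H\Upsilon,
\]
where $H\Upsilon$ is $\Upsilon$ with all heights multiplied by $H$. The parameter $\lambda$ acts as an inverse temperature. Lemma~\ref{loc} shows that it diverges, and that the posterior places every single node near its center. Put $\delta=V^{-0.1}$. We call $z$ \emph{localized} if there are $x_1,\dots,x_G\in\R^d$ such that, for all $g,g'$ and $v\in C_g$,
\[
\|z_v-x_g\|\leq\delta,\qquad \big|\,\|x_g-x_{g'}\|-\|\xi_g-\xi_{g'}\|\,\big|\leq\delta .
\]

\begin{Lemma}\label{loc}
In the community regime, for $\omega\in\{0,2\}$,
\[
\Pi\big(z\text{ is localized},\ b\geq V^{0.1},\ \lambda\geq V^{0.4}\mid\bY\big)\to1\quad\text{in probability.}
\]
\end{Lemma}

Let $D(T)$ be the determinant of the covariance matrix of the differences between leaves $2,\dots,V$ and leaf $1$, under a standard one-dimensional Brownian motion on $T$. Given $\lambda$ and the differences between features, the law of $T$ is, up to a factor that is negligible for $b\geq V^{0.1}$, proportional to
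\begin{equation}\label{gibbs}
W(dT)=H(T)^{-1-\alpha}D(T)^{-d/2}\exp\{-\lambda\A(T;z)\}\,dT .
\end{equation}
Laplace's method does not apply directly to \eqref{gibbs}. The number of topologies has logarithm of order $V\log V$, far above our lower bound on $\lambda$, and the fine structure within communities is uncontrolled. Lemma~\ref{freeze} shows that the top of the tree concentrates regardless of this structure. When every community is a clade, let $\bar T$ be the $G$-leaf tree obtained by keeping one leaf from each.

\begin{Lemma}\label{freeze}
There is a constant $C$ such that, uniformly over $\lambda\geq V^{0.4}$ and localized $z$ with distinct entries, a fraction $1-o(1)$ of the mass of $W$ is carried by trees in which every community is a clade of height at most $CV^{-0.05}$ and
$\A(\bar T;\xi)\leq\A^*+CV^{-0.05}$.
\end{Lemma}

Combining the two lemmas yields our main result.

\begin{Theorem}\label{main}
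Consider the community regime, with $\omega\in\{0,2\}$. For every neighborhood $\mathcal N$ of the set of minimizers of $\A(\cdot\,;\xi)$,
\[
\Pi\big(\text{every community is a clade of }\Upsilon,\ \bar T\in\mathcal N\mid\bY\big)\to1\quad\text{in probability.}
\]
In particular, for almost every $\xi$, the posterior probability that the communities are clades arranged according to $\mathcal T(\xi)$ tends to one in probability.
\end{Theorem}

Neither $a_0$ nor the proportions of the communities enter the variational problem. In the joint version, the branches of $\Upsilon$ between communities keep lengths bounded away from zero, so the sampled trees do not even approximate a multifurcation there. In the conditional version, $H\to\infty$ and all non-root splits of $\Upsilon$ approach the leaves, while their arrangement is still determined by \eqref{action}.

\section{Implications for Posterior Inference}\label{sec4}

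We now let the centers have a true hierarchy. Specifically, $\xi$ is drawn once from a $d$-dimensional Brownian motion with rate $\sigma_0^2>0$ on a $G$-leaf tree $\Upsilon_0$ of height one, and the networks follow the community regime given $\xi$.

\subsection{Spurious certainty with a fixed number of networks}

The law of $\xi$ is a non-degenerate Gaussian, so Theorem~\ref{main} has the following immediate consequence.

\begin{Corollary}\label{cor}
Fix $M\geq1$, $G\geq 3$ and $\omega\in\{0,2\}$, and let $\Upsilon_0$ be the star, so that the centers are independent. For almost every draw of $\xi$ there are $G-2$ unions of communities, each made of between $2$ and $G-1$ of them, whose posterior probabilities of being clades tend to one in probability as $V\to\infty$. None of them is a clade of $\Upsilon_0$.
\end{Corollary}

Thus the consensus tree at any fixed threshold in $(1/2,1)$ shows, with probability tending to one, a complete hierarchy among unrelated communities. This certainty does not reflect information in the data. An analyst who observed the centers exactly, and fitted the same model with one leaf per community, would give positive probability to every topology.

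\subsection{Inconsistency with many networks}

One might hope that the selected hierarchy is at least correct once $M$ is large. Theorem~\ref{incons} shows that it need not be.

\begin{Theorem}\label{incons}
For every $G\geq4$ and $\omega\in\{0,2\}$ there is a non-empty open set of resolved trees $\Upsilon_0$ such that, for all $K$, $a_0$ and $\sigma_0^2$,
\[
\lim_{M\to\infty}\lim_{V\to\infty}\mathbb E\,\Pi\big(\text{the communities are clades, with a topology other than that of }\Upsilon_0\mid\bY\big)=1 .
\]
For $G=4$ one can take all resolved caterpillars sufficiently near the star if $\omega=2$, and all resolved balanced trees sufficiently near the star if $\omega=0$.
\end{Theorem}

By a diagonal argument, the failure persists when $M$ grows sufficiently slowly with $V$. This does not contradict Theorem~7 of Pavone et al.\ (2025), where $V$ is fixed. Notice also that the posterior does learn the relevant distances. It recovers $\|\xi_g-\xi_{g'}\|$ by Lemma~\ref{loc}, and $\|\xi_g-\xi_{g'}\|^2/(2d\sigma_0^2)$ converges, as $M\to\infty$, to the height at which $g$ and $g'$ merge in $\Upsilon_0$. In the limit of Theorem~\ref{incons}, single linkage applied to a posterior draw of the features therefore returns the true hierarchy, whereas the tree from the same draw does not.

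\section{Conclusions}\label{sec5}

With large homogeneous communities, the \textsc{phylnet} posterior finds the communities, and then arranges them by a Steiner-type rule. For generic centers, the support of this arrangement tends to one whether or not it is correct. Since the cause is that the same rates act within and between communities, natural candidates for a remedy are priors that collapse equivalent nodes into one leaf, or that use separate branching rates at the two levels, as in Pons et al.\ (2006). We have not analyzed these priors.

Our results are asymptotic and make no claim about the network sizes in Pavone et al.\ (2025). They require block probabilities of the form \eqref{lik}, the homogeneity in \eqref{regime}, whose exponent we have not optimized, and a birth rate learned from the data. For exactly symmetric centers several topologies can tie, and the consensus tree may then be unresolved although every minimizer is resolved. It remains open how fast $M$ must grow with $V$ to restore consistency in this regime.

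\bigskip
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}

Throughout, $V$ is large and $\rho=\frac12\min_{g\neq g'}\|\xi_g-\xi_{g'}\|$. The positive constants $c,C$ may change from line to line and do not depend on $V$, $z$ or $\lambda$. We first collect standard facts on electrical networks (Lyons and Peres, 2016, Chapter 2) and independent contrasts (Felsenstein, 1973). A branch of length $\tau$ is viewed as a resistor of resistance $\tau$. Parts (i) and (ii) do not need the tree to be ultrametric.

\begin{lems}\label{facts}
\begin{enumerate}
\item[(i)] $Q(T;x)=\sum_{i<j}c_{ij}\|x_i-x_j\|^2$, where the $c_{ij}=c_{ji}\geq0$ depend only on $T$, and $\sum_{j\neq i}c_{ij}$ is at most the inverse length of the pendant branch of $i$. Removing leaves or lengthening branches does not increase $Q$.
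\item[(ii)] For vectors $w_i$ summing to zero, let $w_e$ be their sum over the leaves below $e$. Then
\[
Q(T;x)=\max_w\Big\{-2\sum_i\langle w_i,x_i\rangle-\sum_e\tau_e\|w_e\|^2\Big\}.
\]
The maximizer is unique, the optimal embedding has $\Delta_e=\tau_ew_e$, and $\nabla_{x_i}Q=-2w_i$, $\partial Q/\partial\tau_e=-\|w_e\|^2$.
\item[(iii)] Let $T$, with at most $V$ leaves, be obtained by attaching a tree $A$, through a stem above its root, to a point $p$ of height $s$ on a tree $T^\circ$ or on the ray above the root of $T^\circ$. If $p$ is placed at $x$, the least energy of $A$ with its stem is $Q(A)+\|x-\bar z\|^2/r$, where $\bar z$ is a convex combination of the leaf values of $A$, and $r\in[s/V,s]$ is at least the length of the stem. The same formula holds for $T^\circ$, with a convex combination $\bar z^\circ$ of its leaf values and $r^\circ\in[s/V,s]$. Moreover,
\[
Q(T)=Q(A)+Q(T^\circ)+\frac{\|\bar z-\bar z^\circ\|^2}{r+r^\circ},\qquad D(T)=D(A)D(T^\circ)(r+r^\circ),
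\]
where $Q=0$ and $D=1$ for a single leaf.
\end{enumerate}
\end{lems}

\begin{proof}[Proof of Lemma~\ref{facts}]
Part (i) is the reduction of the network to its leaves, together with Rayleigh monotonicity; $\sum_{j\ne i}c_{ij}$ is the least energy for the indicator of leaf $i$. For (ii), sum the inequalities $\|\Delta_e\|^2/\tau_e\geq2\langle w_e,\Delta_e\rangle-\tau_e\|w_e\|^2$, which are equalities for the currents. Uniqueness holds since pendant lengths are positive, and the derivatives follow from the envelope theorem. In (iii), $r$ and $r^\circ$ are the effective resistances from $p$ to the two sets of leaves. They are at most $s$ because a path of length $s$ descends to a leaf, and at least $s/V$ because at most $V$ branches cross each lower height. Minimizing over $x$ gives $Q(T)$. Under Brownian motion, $\bar z-\bar z^\circ$ has variance $r+r^\circ$ and is independent of the differences within $A$ and within $T^\circ$, which gives $D(T)$.
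\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
(a) If leaves $i,j$ merge at height $h$, then $Q\geq\|\xi_i-\xi_j\|^2/(2h)$. Hence, on a sublevel set of $\A$, all heights are bounded away from zero. The non-root heights are bounded above, and so is $H$ when $\omega=2$. The action is continuous, also at $H=\infty$ when $\omega=0$, by Lemma~\ref{facts}(iii). So sublevel sets are compact and minimizers exist. When $\omega=0$, raising the root strictly decreases $\A$, so $H=\infty$.

By Lemma~\ref{facts}(ii), the derivative of $\A$ in the height of a non-root split, whose lower branches carry $w$ and $w'$, is
\begin{equation}\label{deriv}
1-\|w\|^2-\|w'\|^2+\|w+w'\|^2=1+2\langle w,w'\rangle .
\end{equation}
Suppose that a minimizer has a multifurcation, at which $\ell\geq3$ branches of positive length, with velocities $w_1,\dots,w_\ell$, merge through $\ell-1$ tied splits. Without changing $\A$, we can let any pair $i,j$ merge first, and we are then free to lower that split. Optimality and \eqref{deriv} give $2\langle w_i,w_j\rangle\leq-1$. Now raise all the tied splits together. The derivative of $\A$ is
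\[
\ell-1+2\sum_{i<j}\langle w_i,w_j\rangle\qquad\text{or}\qquad \ell-\gamma/H^2+2\sum_{i<j}\langle w_i,w_j\rangle .
\]
The second expression applies at the root, in which case $\omega=2$ and $\sum_iw_i=0$. Both are strictly less than $\ell-\ell(\ell-1)/2\leq0$, a contradiction. Thus minimizers are resolved, and \eqref{deriv} vanishes at every non-root split.

(b) The pendant lengths of minimizers are bounded below, locally uniformly in $\xi$. By Lemma~\ref{facts}(i), $\A^*$ is therefore locally Lipschitz on the set of distinct centers, and so differentiable almost everywhere. At a point of differentiability, for every minimizer $T$, the function $\A(T;\cdot)$ touches $\A^*$ from above. Hence all minimizers have the same leaf velocities $w_i=-\frac12\nabla_{\xi_i}\A^*$.

We claim that, in a minimizer with at least three lineages just below height $s$, two lineages that reach the same point of $\R^d$ at height $s$ merge with each other there. Suppose not. One of the two branches, say $e$, ends at a non-root split $p$ of height at least $s$. Cut $e$ at height $s$, discard its upper part, and attach its lower part to the other lineage. This does not increase $S$ and leaves $H$ unchanged. The old embedding induces an embedding of the new tree with no more energy. The latter is not optimal, since the velocity jumps by $w_e$ at the former location of $p$, which is now interior to a branch, and $w_e\neq0$ by (a). The action therefore decreases strictly, which proves the claim.

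Consequently, until two lineages remain, the lineages move linearly, merge exactly when they meet, and add their velocities on merging. The leaf velocities thus determine the topology.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{loc}]
We use the prior mass and testing method (Ghosal and van der Vaart, 2017, Chapter 8). The prior probability of labeling the communities correctly involves the factor
\[
\varpi=\prod_g|C_g|!\,\big/\,V!\ \geq\ G^{-V},
\]
which is too small for tests on a single node. We therefore track it and cancel it by exchangeability.

\emph{Step 1: the marginal likelihood.} Let $\mathcal U$ be the event that $|a-a_0|\leq V^{-0.66}$ and $\|z_v-\xi_g\|\leq V^{-0.66}$ for all $g$ and $v\in C_g$. Put $B=V^{0.67}$. We claim that $\Pi(\mathcal U)\geq\varpi e^{-CB}$.

The constraint on $a$, together with $b\in[B,2B]$ and $\sigma^2\in[1/B,2/B]$, has probability at least $e^{-CB}$. For the joint version this uses $p_V\leq1$, and $p_V\geq e^{-CB}$ on $[B,2B]$. Given such values, with probability at least $e^{-CB}$, exactly $G-2$ non-root heights exceed $1/2$ and all the others are below $2(\log V)/b$. Independently of the heights, the partition at the stage with $G$ lineages is $\{C_1,\dots,C_G\}$ with probability $G!\,\varpi/\binom{V-1}{G-1}$ (Kingman, 1982, Theorem 1). On such a tree, the top $G-1$ splits lie in the unit ball with probability at least $1/2$. The most recent common ancestors of the communities are then reached by independent Gaussian increments, with variances in $[1/(4B),2/B]$. They all fall within $1/V$ of their centers with probability at least $e^{-CB}$. Finally, each leaf differs from this ancestor by a Gaussian of variance at most $4(\log V)/B^2$, so all these differences are $O((\log V)/B)$ with probability tending to one. This proves the claim.

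On $\mathcal U$, every logit is within $CV^{-0.66}$ of the truth. Under the true law $\mathbb P_0$, the log-likelihood ratio, averaged over $\Pi(\cdot\mid\mathcal U)$, thus has mean at least $-CV^{0.68}$ and variance at most $CV^{0.68}$. By the inequalities of Jensen and Chebyshev, the integrated likelihood ratio exceeds $\varpi\exp(-V^{0.69})$ with probability tending to one. Write $\vartheta$ for the collection of all parameters, including $z$. By Fubini's theorem and Markov's inequality, a set $\mathcal D$ of parameters has vanishing posterior probability whenever
\begin{equation}\label{crit}
\int_{\mathcal D}\mathbb P_\vartheta(E)\,\Pi(d\vartheta)\leq\varpi\exp(-cV^{0.7})
\end{equation}
for some event $E$ with $\mathbb P_0(E)\to1$. Let $\theta^0$ be the true edge probabilities. We take for $E$ the event that, for all $m$, all node sets $I,I'$, all $g$ and all $v\in C_g$,
\[
\Big|\sum_{u\in I,\,u'\in I',\,u\neq u'}(y-\theta^0)^{(m)}_{uu'}\Big|\leq V^{1.55},\qquad
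\Big|\sum_{m'=1}^M\sum_{u\in C_g\setminus\{v\}}(y-\theta^0)^{(m')}_{vu}\Big|\leq V^{0.6}.
\]
Hoeffding's inequality and a union bound give $\mathbb P_0(E)\to1$.

\emph{Step 2: most nodes.} If one of the sums of $\theta-\theta^0$ over $I\times I'$ exceeds $2V^{1.55}$ in absolute value, then $\mathbb P_\vartheta(E)\leq\exp(-cV^{1.1})$. By \eqref{crit} we may discard such $\vartheta$. For the remaining ones, the averages of $\theta$ and $\theta^0$ over $I\times I'$ differ by $O(\eta)$, with $\eta=V^{-0.45}$, whenever $|I|,|I'|\geq cV$.

Fix $m$ and $g$. Let $r>0$ be the least radius of a closed ball containing at least half of the points $z_v^{(m)}$, $v\in C_g$. By covering this ball, we find a ball of radius $r/10$ containing a set $I\subset C_g$ of at least $cV$ nodes. By minimality of $r$, the set $I'$ of nodes of $C_g$ farther than $0.9r$ from its center contains at least half of $C_g$. Distances are at most $0.2r$ within $I$ and at least $0.8r$ between $I$ and $I'$, while $\theta^0=\expit(a_0)+O(V^{-2/3})$ within $C_g$. Therefore
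\[
a-0.2r\leq a_0+O(\eta),\qquad a-0.8r\geq a_0-O(\eta),
\]
so that $r=O(\eta)$ and $a=a_0+O(\eta)$. In particular,
\begin{equation}\label{drop}
\expit(a)-\expit(a-t)\geq c\min(1,t)\qquad\text{for all }t\geq0 .
\end{equation}
Take $I=I'=C_g$ and sum over $m$. By \eqref{drop}, the average of $\min(1,\|z_v-z_u\|)$ over pairs in $C_g$ is $O(\eta)$. Hence some node of $C_g$ has features $x_g$ with
\begin{equation}\label{avg}
\sum_{v\in C_g}\min(1,\|z_v-x_g\|)=O(\eta V).
\end{equation}
Next take $I=C_g$ and $I'=C_{g'}$. Since $\expit$ is bounded and Lipschitz, \eqref{avg} gives $\|x_g^{(m)}-x_{g'}^{(m)}\|=\|\xi_g^{(m)}-\xi_{g'}^{(m)}\|+O(\eta)$ for every $m$. The same then holds for the stacked vectors.

\emph{Step 3: all nodes.} Let $\mathcal D_j$ be the event that there are $G$ points, at mutual distances at least $\rho$, such that all but at most $j$ nodes lie within $\delta$ of the point of their community. For any event $\mathcal F$ that is invariant under relabeling of the nodes,
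\begin{equation}\label{exch}
\Pi(\mathcal D_j\cap\mathcal F)\leq G!\,V^{2j}\,\varpi\,\Pi(\mathcal F).
\end{equation}
Indeed, by exchangeability, the left side is the same for all $1/\varpi$ ordered partitions with the given block sizes. For a fixed $z$, consider two partitions with the stated property. Outside their two exceptional sets they agree up to the names of the blocks, since both are given by the relation $\|z_v-z_u\|\leq2\delta$. So $z$ has the property for at most $G!\,(V+1)^jG^{2j}\leq G!\,V^{2j}$ partitions. Summing over partitions gives \eqref{exch}.

Let $J$ be the set of nodes farther than $\delta$ from their own $x_g$, and suppose that $j=|J|\geq1$. Then $\vartheta\in\mathcal D_j$. By \eqref{drop} and \eqref{avg}, for each $v\in J$ the second sum in the definition of $E$ has mean at most $-cV\delta=-cV^{0.9}$ under $\mathbb P_\vartheta$. The total of these sums over $J$ involves at most $MjV$ independent edges, each at most twice. Hoeffding's inequality gives $\mathbb P_\vartheta(E)\leq\exp(-cjV^{0.8})$. Multiplying by \eqref{exch} and summing over $j\geq1$ verifies \eqref{crit}. We may thus assume that $J$ is empty, so that $z$ is localized and $\vartheta\in\mathcal D_0$.

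\emph{Step 4: the rates.} By \eqref{crit} and \eqref{exch} with $j=0$, we may now discard any invariant event of prior probability at most $\exp(-cV^{0.7})$. One such event is $\{\sigma^2<V^{-0.7}\}$. Another is the event that $\sigma^2/(1+b)>V^{-0.86}$ and that some $G$ nodes have nine tenths of all nodes within distance $V^{-0.44}$ of them.

To see the latter, condition on $(b,\sigma^2)$. The heights have density at most $1+b$. So, except with probability $e^{-cV}$, at most $V/8$ splits lie below $0.01/(1+b)$, and at least $3V/4$ leaves have a pendant branch longer than this. Condition also on the tree, on the positions of its splits and on those of the $G$ nodes, which can be chosen in at most $V^G$ ways. The other leaves with long pendant branches are independent, and each falls in one of the $G$ balls with probability $O(V^{-0.01})$. The probability that $V/2$ of them do so is at most $e^{-V}$, as required.

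By \eqref{avg}, all but $o(V)$ nodes are within $V^{-0.44}$ of some $x_g$. We conclude that $\sigma^2\geq V^{-0.7}$ and $1+b\geq V^{0.86}\sigma^2$ with posterior probability tending to one. These inequalities imply $b\geq V^{0.1}$ and $\lambda\geq V^{0.4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{freeze}]
Let $f$ be the density in \eqref{gibbs}. If the lowest split has height $h$, then $D\geq(h/V)^{V-1}$ and $Q\geq\min_{u\neq v}\|z_u-z_v\|^2/(2h)$. So $D^{-d/2}e^{-\lambda Q}$ is bounded for fixed $z$, and $W$ is finite. Probabilities below refer to $W$ normalized. A split is \emph{mixed} if its clade meets at least two communities.

\emph{Step 1: there are no low mixed splits.} Suppose that the lowest mixed split $p$ of $T$ has height $s\leq s_0$, where $s_0\leq1/2$ is a constant chosen below. Its two child subtrees lie in two different communities, so $p$ is not the root, as $G\geq3$. Their values $\bar z$ are at distance at least $\rho$. Hence one of them, that of the subtree $A$ say, is at distance at least $\rho/2$ from the position of $p$ in the optimal embedding. Let $T^\circ$ be $T$ with $A$ pruned. By Lemma~\ref{facts}(iii),
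\[
Q(T)\geq Q(A)+Q(T^\circ)+\rho^2/(4s),\qquad D(T)\geq D(A)D(T^\circ)\,s/V .
\]
For $s'\in(1,2)$, form $T'$ by attaching $A$ at height $s'$ to the ancestral line of the leaf of $T^\circ$ with the smallest label, prolonged above the root if necessary. The stem has length at least $1/2$, and the features have bounded diameter. Thus
\[
Q(T')\leq Q(A)+Q(T^\circ)+C,\qquad D(T')\leq4D(A)D(T^\circ).
\]
From $T$ to $T'$, the quantity $S+\omega H+\gamma/H$ increases by at most $6$, and $H$ by a factor of at most $2/s$. Therefore
\[
f(T)/f(T')\leq(4V/s)^{d/2}(2/s)^{1+\alpha}\exp\big[-\lambda\{\rho^2/(4s)-C\}\big].
\]
Choose $s_0$ with $\rho^2/(8s_0)\geq C+1$. As $\lambda\geq V^{0.4}$, the ratio is then at most $e^{-\lambda}$, uniformly in $s\leq s_0$. The map $(T,s')\mapsto(T',s)$ only permutes the height coordinates. It is at most $4V^2$-to-one, since a preimage is specified by the clade $A$ and the branch it came from. Integrating over $T$ and $s'$ shows that a mixed split below $s_0$ has probability at most $4V^2e^{-\lambda}$.

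\emph{Step 2: the tree above a fixed height.} Fix $h\in[1/V,s_0]$. Condition on the forest $F$ below $h$, and suppose that it has no mixed split. Let $N\geq G$ be its number of lineages at height $h$. By Lemma~\ref{facts}(iii), lineage $i$ has a value $\bar z_i$, within $\delta$ of the point $x_g$ of its community, and a resistance $r_i\leq h$. Let $U$ be the $N$-leaf tree above $h$, with heights measured from $h$. Let $Q_F(U)$ be its least energy for the leaf values $\bar z_i$, after the pendant branches are lengthened by $r_i$. With $H=h+H(U)$, the conditional density of $U$ is proportional to
\begin{equation}\label{top}
H^{-1-\alpha}\Big(\prod_{i=1}^{N-1}R_i\Big)^{-d/2}e^{-\lambda\mathcal B(U)},\qquad
\mathcal B(U)=S(U)+\omega H+Q_F(U)+\gamma/H,
\end{equation}
where $R_i\in[V^{-2},2H]$ are the factors $r+r^\circ$ contributed to $D$ by the splits of $U$.

On $\{\mathcal B>t\}$ we have $e^{-\lambda\mathcal B}\leq e^{-(\lambda-1)t}e^{-S(U)}$. There are at most $(2N)^N$ topologies, $e^{-S(U)}$ integrates to at most one over the non-root heights, and $\int_h^\infty H^{-1-\alpha}dH\leq V^\alpha/\alpha$. So \eqref{top} gives this set mass at most $V^{CN}e^{-(\lambda-1)t}$.

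For a lower bound on the total mass, fix a minimizer $T^*$. Merge the lineages of each community, in a fixed order, at heights of $U$ in $(\delta,2\delta)$. Above them use the topology of $T^*$, with each height increased by an amount in $(3\delta,4\delta)$, which is possible since $T^*$ is resolved. An infinite root height is replaced by one in $(V,V+\delta)$. These trees have volume at least $\delta^{N-1}/N!$. Embed them by moving each lineage to its $x_g$ during the first $\delta$ units of height, at energy at most $\delta$ each, and holding it there until height $2\delta$. By Lemma~\ref{facts}, the remaining $G$-leaf tree has least energy $Q(T^*;\xi)+O(\delta)$. Thus $\mathcal B\leq t_0:=\A^*+C(h+\delta N)$ on these trees, and the total mass of \eqref{top} is at least $V^{-CN}e^{-\lambda t_0}$.

Take $t=t_0+\delta N$, which is at most $CN$. The ratio of the two bounds is at most $V^{CN}e^{-\lambda\delta N}$, and $\lambda\delta\geq V^{0.3}$. Hence, with conditional probability $1-o(1)$, uniformly in $F$,
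\begin{equation}\label{Bbound}
\mathcal B(U)\leq\A^*+C(h+\delta N).
\end{equation}

\emph{Step 3: reducing the number of lineages.} Let $\varepsilon=\sqrt\delta=V^{-0.05}$. With probability $1-o(1)$ there is no mixed split below $s_0$, and \eqref{Bbound} holds at each of the heights $j\varepsilon$, $j=1,\dots,20$. Let $N_j$ and $U_j$ be the corresponding $N$ and $U$. The tree $U_j$ has $N_{j+1}-2$ non-root splits of height at least $\varepsilon$, so $(N_{j+1}-2)\varepsilon\leq\mathcal B(U_j)$. By \eqref{Bbound},
\[
N_{j+1}\leq C/\varepsilon+C\varepsilon N_j .
\]
Since $N_1\leq V=\varepsilon^{-20}$, this gives $N_{20}\leq C/\varepsilon$. Therefore $\mathcal B(U_{20})\leq\A^*+C\varepsilon$.

\emph{Step 4: conclusion.} At height $20\varepsilon$, choose one lineage from each community so that both sides of the root are represented. This is possible because some two lineages on opposite sides belong to different communities. Let $\bar T$ be the $G$-leaf tree they span, with the heights of $T$. All its splits are mixed, so they lie above $s_0$. Since $r_i\leq20\varepsilon$, Lemma~\ref{facts}(i) gives
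\[
Q_F(U_{20})\geq Q(\bar T;\bar z)\geq Q(\bar T;\xi)-C\delta .
\]
Let $S'$ be the sum of the heights in $U_{20}$ of the splits that are not splits of $\bar T$. Then
\[
\A(\bar T;\xi)+S'\leq\mathcal B(U_{20})+C\varepsilon\leq\A^*+C\varepsilon .
\]
This is the required bound on the action, and it forces $S'\leq C\varepsilon$. So exactly $G$ lineages remain at some height $C\varepsilon<s_0$. Each of them lies within one community, and hence their clades are the communities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The likelihood involves only $a$ and the differences $z_v-z_1$. Given these and $\lambda$, the posterior of $T$ therefore equals its conditional prior. We have $b=\lambda H$ and $\sigma^2=H/(2\lambda)$, so that
\[
db\,d\sigma^2\,d\Upsilon=(H/\lambda)\,H^{-(V-2)}\,d\lambda\,dT .
\]
The features follow a Brownian motion on $T$ with rate $1/(2\lambda)$, so their differences have density proportional to $\lambda^{d(V-1)/2}D(T)^{-d/2}e^{-\lambda Q(T;z)}$. Multiply by \eqref{prior} and by the density of $\sigma^2$, and note that $\beta_\sigma/\sigma^2=\lambda\gamma/H$. The conditional law of $T$ is then proportional to $\psi(\lambda H)W(dT)$, where
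\[
\psi(b)=e^{-\beta_b/b}(1-e^{-b})^{-(V-2)(1-\omega/2)}=1+o(1)\quad\text{uniformly in }b\geq V^{0.1}.
\]
Let $z$ be localized, let $\lambda\geq V^{0.4}$, and let $\mathcal G$ be the set of trees described in Lemma~\ref{freeze}. On $\mathcal G$ the term $\gamma/H$ is bounded, so $b=\lambda H\geq V^{0.1}$. The conditional probability of $\mathcal G^c\cap\{b\geq V^{0.1}\}$ is thus at most $\{1+o(1)\}W(\mathcal G^c)/W(\mathcal G)=o(1)$. With Lemma~\ref{loc}, this gives $\Pi(\mathcal G\mid\bY)\to1$. Since $\A$ is continuous with compact sublevel sets, $\bar T\in\mathcal N$ on $\mathcal G$ for large $V$. The last assertion follows from Proposition~\ref{prop}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{incons}]
By Theorem~\ref{main} and dominated convergence, the inner limit is the probability that $\mathcal T(\xi)$ differs from the topology of $\Upsilon_0$.

First let $G=4$ and $\gamma=0$, and take the regular tetrahedron with unit edges,
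\[
\xi_{1,2}=\big(\pm\tfrac12,0,-\tfrac1{2\sqrt2}\big),\qquad\xi_{3,4}=\big(0,\pm\tfrac12,\tfrac1{2\sqrt2}\big).
\]
Let $\A_{\rm bal}$ and $\A_{\rm cat}$ be the least actions with topologies $((1,2),(3,4))$ and $(((1,2),3),4)$, ties being allowed. Both are attained, by compactness. In either topology, let $p$ be the height of the split $(1,2)$ and $q$ that of the other non-root split.

\emph{Case $\omega=2$.} Consider
\[
w_{1,2}=\big(\mp\tfrac{\sqrt3}2,0,\tfrac12\big),\qquad w_{3,4}=\big(0,\mp\tfrac{\sqrt3}2,-\tfrac12\big).
\]
In both topologies every $w_e$ is a unit vector, and $-2\sum_i\langle w_i,\xi_i\rangle=2\sqrt3+\sqrt2$. Lemma~\ref{facts}(ii) gives $\A=L+Q\geq2\sqrt3+\sqrt2$, with equality exactly when there is an embedding with $\Delta_e=\tau_ew_e$. The balanced tree with $p=q=1/\sqrt3$ and $H=1/(2\sqrt3)+1/(2\sqrt2)$ has one. For the caterpillar, such an embedding requires
\[
\xi_1+pw_1=\xi_2+pw_2,\qquad \xi_3+qw_3=\xi_4+(2H-q)w_4 .
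\]
These equations force $p=q=1/\sqrt3$. The two non-root splits are then joined by a branch of length zero, although their third coordinates have opposite signs. This is impossible, so $\A_{\rm bal}<\A_{\rm cat}$.

\emph{Case $\omega=0$.} We may take $H=\infty$. Then $\A_{\rm bal}=2\min_p\{p+1/(2p)\}=2\sqrt2$. By Lemma~\ref{facts}(iii), the caterpillar has action
\[
p+q+\frac1{2p}+\frac{3/4}{2q-p/2}.
\]
The choice $p=\sqrt{2/5}$ and $2q-p/2=\sqrt{3/2}$ satisfies $p<q$ and gives $(\sqrt{10}+\sqrt6)/2<2.81<2\sqrt2$. Hence $\A_{\rm cat}<\A_{\rm bal}$.

In each case, write $\A_-<\A_+$ for the two values. Now let $G\geq4$, and let $\varepsilon>0$ be small. Consider the open set of resolved trees $\Upsilon_0$ in which leaves $1,\dots,4$ span the shape with value $\A_+$, with all three heights above $1-\varepsilon$, and any further leaves merge with leaf $1$ below height $\varepsilon^2$. Dividing the centers and all heights by $\kappa=\sigma_0\sqrt{2d}$ divides the action by $\kappa$ and replaces $\gamma$ by $\gamma/\kappa^2$. It does not alter the minimizing topologies. After this rescaling, the squared distance between two centers that merge at height $h$ in $\Upsilon_0$ is distributed as $h\chi_d^2/d$. So, with probability tending to one as $M\to\infty$, the first four centers are at mutual distances $1+O(\varepsilon)$, the others are within $2\varepsilon$ of the first, and $\gamma/\kappa^2\leq\varepsilon$. The implied constants here and below depend only on $G$.

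On this event, take the four-leaf tree attaining $\A_-$ and attach the further leaves to leaf $1$ at height $\varepsilon$. Placing the new splits at $\xi_1$ shows that the action is at most $\A_-+O(\varepsilon)$. On the other hand, take any tree with the topology of $\Upsilon_0$. Removing the further leaves keeps its root and does not increase its action. By Lemma~\ref{facts}(i), this action is therefore at least $\{1-O(\varepsilon)\}\A_+$. For $\varepsilon$ small enough, no minimizer has the topology of $\Upsilon_0$, which completes the proof.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Derrida, B., and Shi, Z. (2017), ``Slower deviations of the branching Brownian motion and of branching random walks,'' \emph{Journal of Physics A}, 50, 344001.

Edwards, A. W. F. (1970), ``Estimation of the branch points of a branching diffusion process,'' \emph{Journal of the Royal Statistical Society Series B}, 32, 155--174.

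Edwards, A. W. F., and Cavalli-Sforza, L. L. (1964), ``Reconstruction of evolutionary trees,'' in \emph{Phenetic and Phylogenetic Classification}, Systematics Association, 67--76.

Felsenstein, J. (1973), ``Maximum-likelihood estimation of evolutionary trees from continuous characters,'' \emph{American Journal of Human Genetics}, 25, 471--492.

Felsenstein, J. (1978), ``Cases in which parsimony or compatibility methods will be positively misleading,'' \emph{Systematic Zoology}, 27, 401--410.

Gernhard, T. (2008), ``The conditioned reconstructed process,'' \emph{Journal of Theoretical Biology}, 253, 769--778.

Ghosal, S., and van der Vaart, A. (2017), \emph{Fundamentals of Nonparametric Bayesian Inference}, Cambridge University Press.

Gilbert, E. N., and Pollak, H. O. (1968), ``Steiner minimal trees,'' \emph{SIAM Journal on Applied Mathematics}, 16, 1--29.

Hoff, P. D., Raftery, A. E., and Handcock, M. S. (2002), ``Latent space approaches to social network analysis,'' \emph{Journal of the American Statistical Association}, 97, 1090--1098.

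Kingman, J. F. C. (1982), ``The coalescent,'' \emph{Stochastic Processes and their Applications}, 13, 235--248.

Labarthe, A. (2026), ``Bayesian latent space models for graphs are misspecified: Toward robust inference via generalized posteriors,'' arXiv:2605.18927.

Lewis, P. O., Holder, M. T., and Holsinger, K. E. (2005), ``Polytomies and Bayesian phylogenetic inference,'' \emph{Systematic Biology}, 54, 241--253.

Lyons, R., and Peres, Y. (2016), \emph{Probability on Trees and Networks}, Cambridge University Press.

Maddison, W. P. (1991), ``Squared-change parsimony reconstructions of ancestral states for continuous-valued characters on a phylogenetic tree,'' \emph{Systematic Zoology}, 40, 304--314.

Pavone, F., Durante, D., and Ryder, R. J. (2025), ``Phylogenetic latent space models for network data,'' arXiv:2502.11868.

Pons, J., Barraclough, T. G., Gomez-Zurita, J., et al. (2006), ``Sequence-based species delimitation for the DNA taxonomy of undescribed insects,'' \emph{Systematic Biology}, 55, 595--609.

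Rannala, B., Zhu, T., and Yang, Z. (2012), ``Tail paradox, partial identifiability, and influential priors in Bayesian branch length inference,'' \emph{Molecular Biology and Evolution}, 29, 325--335.

Ritchie, A. M., Lo, N., and Ho, S. Y. W. (2017), ``The impact of the tree prior on molecular dating of data sets containing a mixture of inter- and intraspecies sampling,'' \emph{Systematic Biology}, 66, 413--425.

Steel, M. (2013), ``Consistency of Bayesian inference of resolved phylogenetic trees,'' \emph{Journal of Theoretical Biology}, 336, 246--249.

Steel, M., and Matsen, F. A. (2007), ``The Bayesian `star paradox' persists for long finite sequences,'' \emph{Molecular Biology and Evolution}, 24, 1075--1079.

Tuffley, C., and Steel, M. (1997), ``Links between maximum likelihood and maximum parsimony under a simple model of site substitution,'' \emph{Bulletin of Mathematical Biology}, 59, 581--607.

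Yang, Z. (2015), ``AWF Edwards and the origin of Bayesian phylogenetics,'' manuscript, University College London.

Yang, Z., and Zhu, T. (2018), ``Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees,'' \emph{Proceedings of the National Academy of Sciences}, 115, 1854--1859.

\endgroup
\end{document}
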